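# Thresholds for the inference of random safe ω-languages from prefixes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Safe ω-languages can be identified from well-chosen prefixes. We ask when they can be PAC-learned in polynomial time from prefixes drawn from an arbitrary distribution, which may depend on the target. The target is a uniformly random deterministic automaton with $n$ states, $k$ letters and $d$ outgoing transitions per state, where $2\le d<k$ are fixed. We prove that, unless $\theta=\log k/\log(k/d)$ is an integer, this average-case problem is polynomially equivalent to the worst-case problem of learning partial branching programs of width $\lfloor\theta\rfloor$. We obtain two thresholds. If $k>d^2$, almost every target is learnable from positive prefixes alone, by hypotheses that accept no negative prefix. If $k<d^2$, this guarantee requires superpolynomially many examples, and ordinary learning from positive and negative prefixes is at least as hard as learning DNF formulas. When negative prefixes show their first violation, the threshold moves to $k=d^{3/2}$: learning is polynomial above it and DNF-hard below it. We also show that, under arbitrary distributions, random complete finite automata are as hard to learn as worst-case ones.

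*MSC:* 68Q32; 68Q45

*Keywords:* Safe languages; Grammatical inference; Random automata; Branching programs; Average-case complexity

## 1. Introduction

Grammatical inference seeks to recover a machine from examples of its behavior. For a reactive system the behaviors are infinite, and an observer can supply only their prefixes. De la Higuera and Janodet [10] showed that prefixes suffice to identify the *safe* ω-regular languages, those whose violations always appear after finitely many events, in polynomial time and from polynomial data.

Their guarantee applies once the sample contains a characteristic set, and they point out that one cannot be sure that it does. Without such help, the usual standard is PAC learning under an arbitrary distribution [20], and this is cryptographically hard for automata in the worst case [15]. At the end of their paper they suggest a feature of real tasks that might make inference faster: the alphabet is large, but few transitions leave each state. Automata of this kind later became the subject of the Stamina competition [21]. We study how much this sparsity helps.

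The answer depends on how bad behaviors are reported. Suppose that a user examines the session *connect, read, close, write, connect* of a file server. The user may just reject it, or may add that it first went wrong at *write*. We call these reports *plain* and *located*.

We take as target a random automaton with $k$ letters and $d$ transitions per state, where $d$ and $k$ are fixed and the number of states grows. The distribution of the examples is arbitrary. We obtain the following classification.

| Alphabet size | Plain examples | Located examples |
|---|---|---|
| $k>d^2$ | polynomial, from positive examples only | polynomial |
| $d^{3/2}<k<d^2$ | DNF-hard | polynomial |
| $d<k<d^{3/2}$ | DNF-hard | DNF-hard |

For instance, with three transitions per state, ten letters make the problem polynomial. With six letters it is polynomial provided that violations are located. With five it is DNF-hard even then. The algorithms succeed on a fraction $1-o(1)$ of the targets, and the hardness results apply to any constant fraction of them. We do not settle the thresholds themselves.

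Behind the table lies an unconditional equivalence. When $\theta=\log k/\log(k/d)$ is not an integer, learning a *typical* sparse automaton is exactly as hard, up to polynomial factors, as learning *every* partial branching program of width $\lfloor\theta\rfloor$. For complete automata the bound on the width disappears, and we obtain a worst-case to average-case reduction for learning deterministic finite automata (dfa).

The study of random targets goes back to Trakhtenbrot and Barzdin [19] and to the experiments of Lang [16]. Freund et al. [12] learn automata with random outputs from random walks, and Cheng [7] recently learned random dfa from uniformly random strings. These results concern particular ways of generating the data. For arbitrary distributions, the closest work is that of Angluin, Eisenstat, Kontorovich and Reyzin [2]. They embed parity functions in a random dfa and deduce a lower bound for statistical query algorithms. Our reduction applies to all algorithms and embeds arbitrary dfa. Worst-case hardness in the presence of labels on all prefixes is studied in [4].

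The facts that we need about narrow branching programs are known [3,6,11,20], up to small adaptations. Our contribution is the pair of reductions between such programs and random automata. One extends the use of bounded windows in the inference of locally testable languages [13]. The other is a prediction-preserving reduction [17] which hides its instance by a second moment argument, a method familiar from other planted problems [1,14].

Section 2 defines the machines and Section 3 the learning problems. Section 4 contains the reductions and their consequences. Section 5 gives the algorithm for located prefixes.

## 2. Definitions

### 2.1. Strings, machines and safe languages

Let $\Sigma$ be an alphabet of $k$ letters, let $\lambda$ be the empty string, and write $[n]=\{1,\dots,n\}$. A *machine* $A$ is a deterministic automaton with states $[n]$, initial state $q_0=1$ and a partial transition function. We write $q\cdot u$ for the state reached from $q$ by reading $u$. If a transition is missing, the machine *blocks* and $q\cdot u$ is undefined.

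The ω-language of $A$ consists of the infinite strings that can be read from $q_0$. These machines are the DB-machines of [10], and they recognize exactly the safe ω-regular languages.

The *rank* of a string $u$ is the number of distinct states of the form $q\cdot u$. A *walk* is a sequence of consecutive transitions. Connected components and cycles of a directed multigraph are taken in the undirected sense, unless we specify otherwise. Loops and pairs of edges with the same ends count as cycles.

### 2.2. Random machines

**Definition 1.** Let $2\le d\le k$. In a *random $(d,k)$-machine* with $n$ states, each state receives a uniformly random set of $d$ enabled letters. Each enabled letter leads to a uniformly random state. Each state is also *marked* with probability $1/2$. All choices are independent.

The marks serve only when $d=k$, as the final states of a random dfa. Throughout, $d$ and $k$ are constants, and "with high probability" means with probability $1-o(1)$ as $n\to\infty$.

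Any $r$ given letters are enabled at a state with probability at most $(d/k)^r$. Hence

$$\Pr[\,e\text{ given distinct transitions are all present}\,]\le \Big(\frac d{kn}\Big)^e. \tag{1}$$

For $d<k$, put $\theta=\log k/\log(k/d)$, so that $\theta>1$. The expected number of letters enabled at all of $j$ given states is $k(d/k)^j$. It exceeds $1$ when $j<\theta$ and is less than $1$ when $j>\theta$. In particular,

$$\theta<2\iff k>d^2,\qquad \theta<3\iff k>d^{3/2}.$$

### 2.3. Programs

**Definition 2.** A *program* (or partial branching program) of width $w$ and length $T$ is a family of partial maps $f_{t,b}$ from $[w]$ to $[w]$, for $t\in[T]$ and $b\in\{0,1\}$. On input $x\in\{0,1\}^T$, it starts in state $1$ and applies $f_{1,x_1},\dots,f_{T,x_T}$ in order. It blocks if one of these maps is undefined at the current state, and accepts otherwise.

A program is *total* if all its maps are total. It is *tame* if all its maps are at most two-to-one.

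Every program can be made tame by repeating each input bit $w+1$ times. To apply a map $f$, first apply the identity restricted to the domain of $f$. Then merge the elements of each fiber of $f$, one pair at a time, in $w-1$ steps (padding with identities). Finally apply a permutation. Only the first of these steps can block, and total programs remain total.

## 3. Learning from prefixes

### 3.1. Plain and located examples

Every state of a $(d,k)$-machine has an outgoing transition. So a string that can be read from $q_0$ has an infinite continuation in the language, and any other string has none. We call them *positive* and *negative*. In the terminology of [10], they are ∃-positive and ∀-negative prefixes. An input of a program is positive if it is accepted.

**Definition 3.** A *plain example*, for a machine or a program, is a string together with its sign. A *located example* also gives, when the string is negative, the position at which it blocks.

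### 3.2. The learning criterion

**Definition 4.** A randomized algorithm *learns* an $n$-state machine $A$ if the following holds for all $m$, all $\varepsilon,\delta>0$ and every distribution $D$ on $\Sigma^{\le m}$. Given $n,m,\varepsilon,\delta$ and independent examples drawn from $D$, it returns, with probability at least $1-\delta$, a Boolean circuit that predicts the sign with error at most $\varepsilon$ under $D$.

It learns $A$ *soundly* if, on the same event, the circuit accepts no negative string of $\Sigma^{\le m}$.

Polynomial time means polynomial in $n,m,1/\varepsilon$ and $1/\delta$. The degree may depend on $d$ and $k$. The definitions for programs are the same, with $w$ and $T$ as size parameters.

**Definition 5.** *Almost all* $(d,k)$-machines are learnable if a single algorithm learns a set of $n$-state machines whose probability tends to $1$. A *positive fraction* of them is learnable if this probability is at least some constant $\eta>0$ for all large $n$.

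Note that $D$ may be chosen after the machine has been drawn.

We call a problem *DNF-hard* if a polynomial-time algorithm for it would yield a polynomial-time, distribution-free PAC learner for DNF formulas. No such learner exists under the assumption of [8] on refuting random $K$-SAT, or under that of [9] on local pseudorandom generators with polynomial stretch.

## 4. Results

The first theorem identifies the average-case problem with a worst-case one.

**Theorem 6.** *Fix $2\le d<k$ such that $\theta$ is not an integer, and fix one kind of example, plain or located. The following are equivalent.*

1. *Almost all $(d,k)$-machines are learnable in polynomial time.*
2. *A positive fraction of the $(d,k)$-machines is learnable in polynomial time.*
3. *All programs of width $\lfloor\theta\rfloor$ are learnable in polynomial time.*

The second gives the thresholds. It holds whether or not $\theta$ is an integer.

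**Theorem 7.** *Fix $2\le d<k$.*

1. *If $k>d^2$, almost all $(d,k)$-machines are soundly learnable in polynomial time, by an algorithm that uses only the positive examples.*
2. *If $k<d^2$, learning a positive fraction of them from plain examples is DNF-hard. Moreover, no positive fraction is soundly learnable from polynomially many examples of either kind, whatever the running time.*
3. *If $k>d^{3/2}$, almost all of them are learnable in polynomial time from located examples.*
4. *If $k<d^{3/2}$, learning a positive fraction of them from located examples is DNF-hard. If $k<d^{5/4}$, doing so in polynomial time would yield a polynomial-time learner for all Boolean formulas.*

A polynomial-time learner for Boolean formulas would allow one to invert RSA [15].

### 4.1. From random machines to programs

**Proposition 8.** *Let $d<k$, and let $w\ge1$ be a constant with $w+1>\theta$. There is an encoding $\Sigma^{\le m}\to\{0,1\}^T$, depending only on $n,m,d,k,w$ and computable in time polynomial in $n$ and $m$, with the following property. With high probability over the machine $A$, for every $m$ there is a program of width $w$ that accepts the encoding of $u$ exactly when $u$ is positive. The position where the program blocks is computable in polynomial time from $u$ and the position where $A$ blocks.*

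We shall show that every string of rank greater than $w$ is short or nearly periodic. This takes two lemmas. Put $g=\lfloor\log n/(6\log 2d)\rfloor$. Call a directed multigraph *thin* if, for every $t\le g$, at most two walks of length $t$ lead from any given vertex to any given vertex.

**Lemma 9.** *With high probability, a random $(d,k)$-machine is thin.*

**Proof.** A connected multigraph with no more edges than vertices has at most one cycle. We claim that it has at most two walks with given ends and length. If there is no directed cycle, walks are simple paths, and the claim is clear. If the cycle is directed, its removal leaves a forest, and a walk that leaves the cycle cannot come back. For given ends and length, at most one walk avoids the edges of the cycle and at most one uses them.

Thus a machine that is not thin has a connected subgraph with at most $3g$ edges and more edges than vertices. This subgraph contains an undirected path on $v<3g$ vertices, with an additional edge at each end that returns to the path. By (1), the expected number of such configurations is at most

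$$\sum_{v<3g} n^v\,v^2\,(2k)^{v+1}\Big(\frac d{kn}\Big)^{v+1}\le \frac{(3g)^3(2d)^{3g}}n=o(1).\qquad\square$$

Let $j=w+1$ and $\gamma=d\,k^{1/j-1}$. Since $j>\theta$, we have $\gamma<1$. Put

$$h=\Big\lceil\frac{(j+1)\log n}{\log(1/\gamma)}\Big\rceil .$$

Let $R$ be the set of strings $xyz$ such that $|x|,|z|\le2h$ and $y$ is a prefix of $p^\omega$ for some $p$ with $1\le|p|\le h$. It contains at most $(m+1)k^{5h+3}$ strings of length at most $m$. This number is polynomial in $n$ and $m$, and these strings can be listed in polynomial time.

**Lemma 10.** *With high probability, every string of rank at least $j$ belongs to $R$.*

**Proof.** A *bundle* is a sequence of $j$ walks of length $4h$ that read the same string and occupy pairwise distinct states at each time. Its *shape* is the multigraph formed by its transitions, together with the $j$ walks, with state names and letters erased.

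Consider a shape with $v$ vertices and $e$ edges. Edges used at the same time must carry the same letter. These constraints group the edges into classes of size at least $j$, so there are at most $k^{e/j}$ ways to assign letters. By (1), the expected number of bundles of this shape is at most

$$n^v\,k^{e/j}\Big(\frac d{kn}\Big)^e=n^{v-e}\gamma^e. \tag{2}$$

We now count the thin shapes. Draw the walks one after another. A *return* occurs when a walk starts at an existing vertex, or when a new edge ends at an existing vertex. Every other start or new edge creates a vertex, so the number of returns is $r=j+e-v$.

A stretch of previously drawn edges can begin only just after a return. The shape is therefore determined by giving, for each return, its time, the vertex it reaches, and the maximal stretch of previously drawn edges that follows.

Put $V=j(4h+1)$. There are at most $V$ choices each for the time, the vertex and the length of the stretch. Cut the stretch into at most $\lceil4h/g\rceil=O(1)$ pieces of length $g$, the last possibly shorter. By thinness, each piece has at most $2V$ choices. Hence there are at most $\Lambda^r$ thin shapes with $r$ returns, where

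$$\Lambda=V^3(2V)^{\lceil4h/g\rceil}=(\log n)^{O(1)}.$$

By (2), for large $n$, the expected numbers of thin bundles with $e>h$ and with $e>v$ are respectively at most

$$\sum_{r\ge0}\Lambda^r n^{j-r}\gamma^h\le\frac2n,\qquad \sum_{r>j}\Lambda^r n^{j-r}\le\frac{2\Lambda^{j+1}}n .$$

Together with Lemma 9, this shows that with high probability every bundle satisfies $e\le\min(h,v)$. Assume that this is so.

Each walk of a bundle has length $4h>e$, so it contains a directed cycle. Every component of the bundle thus has at least as many edges as vertices. As $e\le v$, each component has exactly one cycle, which is directed and has length at most $h$. A walk uses every other edge at most once, and cannot return to the cycle after leaving it. So its steps $h+1,\dots,3h$ lie on the cycle.

Let $u$ have rank at least $j$. If $|u|<4h$, then $u\in R$. Otherwise, take $j$ walks that read $u$ and end in distinct states. By determinism they occupy distinct states at every time, so each window of $4h$ steps is a bundle.

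In each window, the middle $2h$ steps of the first walk go around a cycle of length at most $h$. For consecutive windows these middle parts share $2h-1\ge h$ steps, so the cycle is the same. Thus $u$, without its first and last $h$ letters, has period at most $h$, and $u\in R$. $\square$

**Proof of Proposition 8.** Define the *context* $c(u)$ to be the shortest suffix of $u$ outside $R$, or $u$ itself if there is no such suffix. The contexts of strings of length at most $m$ belong to the set $C=(R\cup\Sigma R)\cap\Sigma^{\le m}$, which has polynomial size.

The encoding has $m$ blocks, each with one bit for every triple in $C\times\Sigma\times C$. For $t\le|u|$, block $t$ has a $1$ at the triple

$$\big(c(u_1\dots u_{t-1}),\;u_t,\;c(u_1\dots u_t)\big).$$

All other bits are $0$.

Suppose that $A$ satisfies Lemma 10. For $\alpha\in C$, let $S(\alpha)=\{q_0\cdot\alpha\}$ if $\alpha\in R$, and $S(\alpha)=\{q\cdot\alpha:q\in[n]\}$ otherwise, omitting undefined values. Then $|S(\alpha)|\le w$. Also, $q_0\cdot u\in S(c(u))$ whenever $q_0\cdot u$ is defined, because $c(u)\in R$ implies $c(u)=u$. Number the elements of each $S(\alpha)$ starting from $1$.

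On a $0$, the program applies the identity. On a $1$ at the triple $(\alpha,a,\alpha')$, it sends $i$ to $i'$ if the letter $a$ leads from the $i$th state of $S(\alpha)$ to the $i'$th state of $S(\alpha')$. If there is no such $i'$, it blocks.

By induction, as long as $A$ has not blocked, the state of the program after block $t\le|u|$ is the number of $q_0\cdot u_1\dots u_t$ in $S(c(u_1\dots u_t))$. If $A$ blocks at letter $t$, the program blocks at the unique $1$ of block $t$. $\square$

### 4.2. From programs to random machines

**Proposition 11.** *Let $d<k$ and $w<\theta$. If a positive fraction of the $(d,k)$-machines is learnable in polynomial time, then so are all programs of width $w$, from the same kind of example.*

The reduction must translate examples without knowing the program, and the machine that explains them must look uniformly random. We achieve both by encoding bits as random strings.

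Let $2\le d\le k$, and let $w$ satisfy

$$\rho:=k^{1-1/w}/d<1 .$$

For $d<k$ this means $w<\theta$. For $d=k$ it holds for every $w$. Put

$$\ell=2+\Big\lceil\frac{12\log n}{\log(1/\rho)}\Big\rceil,\qquad \sigma=\Big\lfloor\frac{\log_d n}3\Big\rfloor,\qquad M=2Tw\ell .$$

Fix distinct letters $a_0,a_1$. A *random code* consists of a uniform string $u_0\in\Sigma^\sigma$ and of strings $u_{t,b}=a_b\,r_{t,b}\,a_0$, for $t\in[T]$ and $b\in\{0,1\}$. Here $r_{t,b}$ is uniform in $\Sigma^{\ell-2}$, and all choices are independent. The code of $x\in\{0,1\}^T$ is

$$u(x)=u_0\,u_{1,x_1}\cdots u_{T,x_T}.$$

**Lemma 12.** *Suppose that $\rho<1$ and $M\le n^{1/120}$. Let $P$ be a tame program of width $w$ and length $T$, total if $d=k$, and let $F\subseteq[w]$. The random code can be coupled with an $n$-state $(d,k)$-machine $A$ so that the following hold.*

1. *The law of $A$ is at total variation distance $o(1)$ from that of Definition 1, uniformly in $w,T,P$ and $F$.*
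2. *If $P$ blocks on $x$ at step $t$, then $A$ blocks on $u(x)$ at letter $\sigma+t\ell$.*
3. *If $P$ ends in state $i$ on $x$, then $q_0\cdot u(x)$ is defined, and is marked exactly when $i\in F$.*

**Proof.** *Step 1: the gadget.* Build a directed graph $G$ with *junctions* $(t,i)$, for $0\le t\le T$ and $i\in[w]$. For each $t\in[T]$, $b\in\{0,1\}$ and $i\in[w]$, add a directed path with new inner vertices, called a *strand*, starting at $(t-1,i)$.

- If $f_{t,b}(i)$ is defined, the strand has $\ell$ edges and ends at $(t,f_{t,b}(i))$.
- Otherwise, it has $\ell-1$ edges and ends at a new vertex, called a *dead end*.

The $p$th edge of the strand carries the $p$th letter of $u_{t,b}$. Junctions and dead ends are *special*, and the other vertices are *ordinary*.

The graph $G$ has no directed cycle, at most $M$ vertices and at most $M$ edges. Its out-degrees are at most $2$. Since $P$ is tame, its in-degrees are at most $4$.

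*Step 2: planting.* In a random machine, reveal the transitions and marks of the states at distance less than $\sigma$ from $q_0$. There are at most $2n^{1/3}$ such transitions. With probability $1-O(n^{-1/3})$ they form a tree, which has at most $2n^{1/3}$ states and $n_0=d^\sigma\ge n^{1/3}/d$ leaves. Draw this tree conditionally on that event, and fix it. The data at the leaves and at the states outside the tree are still independent, with their original law. Let $\mu$ be the resulting law of the machine.

A *planting* $\pi$ consists of the random strings $r_{t,b}$ and an independent random injection $\varphi$ from the vertices of $G$ to $[n]$. The junction $(0,1)$ is sent to a uniform leaf. The other vertices are sent, uniformly and injectively, outside the tree. Let $E_\pi$ be the event that:

- each labeled edge of $G$ is mapped to a transition;
- the letter $a_0$ is disabled at the image of each dead end;
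- $\varphi(T,i)$ is marked exactly when $i\in F$.

This event has positive probability, because $d\ge2$ and dead ends occur only when $d<k$.

Draw $\pi$, and then draw $A$ from $\mu(\cdot\mid E_\pi)$. Let $u_0$ be the label of the tree path to $\varphi(0,1)$. Averaged over the tree, $u_0$ is uniform, and it is independent of the $r_{t,b}$. So the code has the required law. Properties 2 and 3 hold by construction.

For the fixed tree, the density of $A$ with respect to $\mu$ is $Z=\mathbb E_\pi[\mathbf 1_{E_\pi}/\mu(E_\pi)]$. The total variation distance is at most $\frac12(\mathbb E_\mu Z^2-1)^{1/2}$. It therefore suffices to prove that, for independent plantings $\pi$ and $\pi'$,

$$\mathbb E_\mu Z^2=\mathbb E_{\pi,\pi'}\,\frac{\mu(E_\pi\cap E_{\pi'})}{\mu(E_\pi)\,\mu(E_{\pi'})}\le1+o(1). \tag{3}$$

*Step 3: overlaps.* Let $G\times G$ be the graph whose vertices are pairs of vertices of $G$ and whose edges are pairs of edges. A *pattern* is a subgraph of $G\times G$ on which both projections are injective, for vertices and for edges. A vertex of a pattern is special if either coordinate is special.

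The *overlap* of $\pi$ and $\pi'$ is the pattern formed by the pairs of vertices sent to the same state and the pairs of edges sent to the same transition. Let it have $v$ vertices, $e$ edges, $s$ special vertices and $c$ components.

The ratio in (3) is a product over the states used by both plantings. If such a state is ordinary in both, its factor is:

- $kn/d$, if they require the same transition;
- $0$, if they require the same letter and different targets;
- $\frac{(d-1)/(k-1)}{d/k}\le1$, if they require different letters.

At any other shared state, the conditions on enabled letters and marks contribute at most $K=2\binom kd$, since each has probability at least $1/K$. The conditions on targets contribute at most a factor $n$ for each common transition. The ratio is therefore at most

$$K^s\,(kn/d)^e. \tag{4}$$

Next we fix $\pi'$ and bound the probability that the overlap is a given pattern. The pattern prescribes $v$ values of $\varphi$. The junction $(0,1)$ has $n_0$ possible images, and every other vertex has at least $n-2n^{1/3}-M$. Since $\big(n/(n-2n^{1/3}-M)\big)^M=1+o(1)$ and $n_0\le n$, the prescribed values occur with probability at most

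$$(1+o(1))\,n_0^{-c}\,n^{-(v-c)}. \tag{5}$$

At most $6s$ edges of the pattern touch a special vertex. Each remaining edge prescribes a letter of one of the strings $r_{t,b}$ of $\pi$. Each position of these strings is used by at most $w$ edges of $G$. So the letters agree with probability at most

$$k^{-(e-6s)/w}\le k^{6s}\,k^{-e/w}. \tag{6}$$

Put $K_1=Kk^6$. Give a nonempty connected pattern, with parameters $v,e,s$, the weight

$$W=n_0^{-1}\,n^{e-v+1}\,\rho^e\,K_1^s .$$

The product of the bounds (4), (5) and (6) is $1+o(1)$ times the product of the weights of the components. Let $B$ be the sum of the weights of all nonempty connected patterns. A pattern is determined by its set of components, so

$$\mathbb E_\mu Z^2\le(1+o(1))\exp(B).$$

*Step 4: summing the weights.* We make three observations about connected patterns with $s$ special vertices.

(a) *There are at most $M^{18s+3}$ of them.* Such a pattern is a single vertex, or a union of at most $\max(1,6s)$ directed paths with no special inner vertex. A non-special vertex has a unique outgoing edge in $G\times G$. Each path is thus determined by its first edge and its length, which gives at most $M^2\ell\le M^3/2$ choices.

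(b) *They satisfy $e-v+1\le s$.* Indeed, special vertices have out-degree at most $2$, the others have out-degree at most $1$, and some vertex has out-degree $0$.

(c) *Unless the pattern is a tree with $s\le2$, it satisfies $e\ge s(\ell-1)/4$.* Choose the projection with the larger number $s_1$ of special vertices of $G$, so that $s_1\ge s/2$. We have $s_1\ge2$, either because $s\ge3$ or because every cycle of $G$ contains two junctions. A connected subgraph of $G$ with $s_1$ special vertices contains at least $s_1-1\ge s/4$ complete strands. Each has at least $\ell-1$ edges.

The choice of $\ell$ gives $\rho^{(\ell-1)/4}\le n^{-3}$. Separating the trees with $s\le2$ from the other patterns, we obtain

$$B\le\frac1{n_0}\Big(3K_1^2M^{39}+M^3\sum_{s\ge1}\big(K_1M^{18}n^{-2}\big)^s\Big)=O\big(n^{39/120-1/3}\big)=o(1).$$

This proves (3). All the estimates are uniform in the tree and in $w,T,P,F$. $\square$

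**Proof of Proposition 11.** Let $\mathfrak A$ learn a set of machines of probability at least $\eta$. We may assume that the unknown program $P$ is tame. Choose $n$ polynomial in $T$, and large enough that $M\le n^{1/120}$ and that the distance in Lemma 12 is at most $\eta/2$.

A *trial* proceeds as follows. Draw a random code, which requires no knowledge of $P$. Replace each example $x$ by $u(x)$, with the same sign, and replace a location $t$ by $\sigma+t\ell$. Run $\mathfrak A$ with accuracy $\varepsilon/2$ and confidence parameter $1/2$, stopping it if it exceeds its time bound. Compose its output with $x\mapsto u(x)$.

For the analysis, couple the code with the machine $A$ of Lemma 12. Given the code and $A$, the translated examples are independent, identically distributed and correctly labeled for $A$. With probability at least $\eta/2$, the machine $A$ is one that $\mathfrak A$ learns. Hence a trial yields a circuit with error at most $\varepsilon/2$ for $P$ with probability at least $\eta/4$.

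Perform $O(\eta^{-1}\log(2/\delta))$ independent trials, and keep the circuit with the fewest errors on a fresh sample of polynomial size. By Hoeffding's inequality, its error is at most $\varepsilon$ with probability at least $1-\delta$. $\square$

**Proof of Theorem 6.** Let $w=\lfloor\theta\rfloor$, so that $w<\theta<w+1$. Clearly (1) implies (2). Proposition 11 shows that (2) implies (3). For (3) ⇒ (1), encode the examples as in Proposition 8, learn the resulting program, and compose the hypothesis with the encoding. $\square$

### 4.3. The two thresholds

**Proof of Theorem 7.** (1) Here $\theta<2$, so Proposition 8 applies with $w=1$. A program of width $1$ accepts $x$ exactly when all the maps $f_{t,x_t}$ are defined. As in [20], let the hypothesis accept $x$ when each pair $(t,x_t)$ has occurred in a positive example. This hypothesis accepts no negative input, and it is consistent with the sample.

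We use Occam's bound [5]: with probability at least $1-\delta$, every hypothesis in a class of size at most $2^b$ that is consistent with $(b+\ln(1/\delta))/\varepsilon$ examples has error at most $\varepsilon$. It applies here with $b=2T$.

(2) Here $\theta>2$, so Proposition 11 applies with $w=2$. By negation, it suffices to express CNF formulas as programs of width $2$. Give the program one copy of the assignment for each clause, followed each time by a dummy bit. State $1$ means that the current clause is not yet satisfied, and a bit that satisfies the clause sends both states to $2$. The dummy step sends $2$ to $1$ and is undefined at $1$. The program accepts exactly the satisfying assignments, and its input depends on the formula only through the number of clauses.

Now suppose that a fraction $\eta$ of the machines is soundly learnable from polynomially many examples. For $z\in\{0,1\}^N$, consider the clause that is false only at $z$, with examples uniform on $\{0,1\}^N\setminus\{z\}$. All these examples are positive. Perform one trial as above, running the learner with accuracy $\eta/8$. It uses at most $S$ examples, where $S$ is polynomial in $N$. With probability at least $\eta/4$, its hypothesis rejects $z$ and at most $(\eta/8)2^N$ other assignments.

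Replace the examples by uniform elements of $\{0,1\}^N$, all labeled positive. This changes the probability by at most $S2^{-N}$, and makes the hypothesis independent of $z$. Averaging over a uniform $z$ gives

$$\eta/4-S2^{-N}\le\eta/8+2^{-N},$$

which is false for large $N$.

(3) Here $\theta<3$, so Proposition 8 applies with $w=2$. Proposition 14 below supplies the learner.

(4) Here $\theta>3$, so Proposition 11 applies with $w=3$. As in [11], add to the program of (2) a third state, fixed by every step. The dummy steps now send $1$ to $3$ instead of blocking. Append a last step that is undefined exactly at $3$. Every negative input blocks at this last step, so located examples can be produced from plain ones.

If $k<d^{5/4}$, we may take $w=5$. By Barrington's theorem [3], a Boolean formula can be evaluated by a polynomially long product of permutations of $[5]$, each selected by one variable. The product is the identity or a fixed $5$-cycle, according to the value of the formula. Give the program a copy of the assignment for each factor, and let it apply the identity on the irrelevant variables. The state reached from $1$ determines the value, and a last step blocks if that value is false. $\square$

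### 4.4. On complete automata

When $d=k$, Definition 1 describes a uniformly random dfa, with the marked states as final states. In this subsection a string is positive if it leads to a final state.

**Theorem 13.** *Fix $k\ge2$. If a positive fraction of the dfa over $k$ letters is PAC-learnable in polynomial time under arbitrary distributions, then all dfa over $k$ letters are.*

**Proof.** Let the unknown dfa have $w$ states and initial state $1$, and let the examples have length at most $m$. Encode a string by one bit for each pair (position, letter). A total program of width $w$ simulates the dfa: it applies the identity on a $0$ and the transition map of the letter on a $1$. Make this program tame, and let $F$ be the set of final states.

Now $\rho=k^{-1/w}$, so $\ell=O(w\log n)$. The condition $M\le n^{1/120}$ therefore holds for some $n$ polynomial in $w$ and $m$. By property 3 of Lemma 12, the planted dfa accepts $u(x)$ exactly when the program ends in $F$. Since that lemma is uniform in $w$, the proof of Proposition 11 applies unchanged. $\square$

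In view of [15], polynomial-time learning of random dfa, as in [7], cannot extend to arbitrary distributions unless RSA can be inverted.

## 5. An inference algorithm for located prefixes

It remains to learn programs of width $2$ from located examples. Locations let us treat each step separately, by the method that Ergün, Kumar and Rubinfeld [11] used for total programs (see also [6,18]).

A *test* is a condition $x_i=b$ or the condition *true*. A *rule* is a test together with an affine function of $x$ over $\mathbb F_2$. A list of rules returns the value of the first rule whose test holds, or $0$ if there is none.

**Algorithm 1.** LocatedPrefixes

```
Input: located examples in {0,1}^T
       (for a machine, first apply the encoding of Proposition 8)
for t = 1 to T do
    X ← the examples that do not block before step t
    give x in X the value 1 if it blocks at step t, and 0 otherwise
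    List[t] ← the empty list
    while X is not empty do
        find a test satisfied by some member of X, and an affine
            function giving the value of all members that satisfy it
        append this rule to List[t]
        remove those members from X
    end while
end for
return the circuit that accepts x iff every List[t] returns 0 on x
```

**Proposition 14.** *Algorithm 1 learns all programs of width $2$ in polynomial time, from $O((T^3+\log(1/\delta))/\varepsilon)$ located examples.*

**Proof.** Identify the two states with $\mathbb F_2$, with initial state $0$, and fix $t$. Extend the maps of steps $1,\dots,t-1$ arbitrarily to total maps. Replace $f_{t,b}$ by the map that takes the value $1$ where $f_{t,b}$ is undefined, and $0$ elsewhere. On each example in $X$, the composition of these $t$ steps gives the value assigned by the algorithm.

Each of these maps has the form $s\mapsto\alpha_{i,b}s+\beta_{i,b}$. Let $i$ be the largest index in $[t]$ with $\alpha_{i,x_i}=0$, or let $i=1$ if there is none. The value of $x$ is then $\sum_{r=i}^t\beta_{r,x_r}$, which is affine in $x$ for fixed $i$. So some list of rules computes all the values: it examines the tests $x_i=b$ with $\alpha_{i,b}=0$ in decreasing order of $i$, and ends with *true*.

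Consider the first rule of this list that applies to some remaining member of $X$. It is correct on every remaining member to which it applies. Hence the search in the algorithm always succeeds, and Gaussian elimination for each of the $2T+1$ tests carries it out. No test is used twice in a list, so the $T$ lists are described by $O(T^3)$ bits in all.

On a positive example, every list returns $0$. On an example that blocks at step $t$, list $t$ returns $1$. The hypothesis is thus consistent with the sample, and Occam's bound completes the proof. $\square$

## 6. Conclusion

For random targets with fixed $d$ and $k$, the sparsity suggested in [10] acts as a bound on width. Away from the integer values of $\theta$, learning a random machine amounts to learning programs of width $\lfloor\theta\rfloor$. If DNF formulas are hard to learn, then throughout the range $d^{3/2}<k<d^2$ it is the location of the first violation that makes polynomial learning possible.

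Several questions remain.

- We do not settle plain examples at $k=d^2$, or located examples at $k=d^{3/2}$. At these values the relevant parameters $\gamma$ and $\rho$ equal $1$, and both estimates fail.
- The exponent in Proposition 8 grows without bound as $\theta$ approaches $w+1$, and our hypotheses are circuits. It would be useful to know whether state merging can achieve the same guarantees with small machines.
- The hard distributions depend on the target. The thresholds may be different when the distribution is fixed before the machine is drawn.
- The transition graphs of real systems are not random. Do the positive results survive for an arbitrary graph in which only the letters are random?
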